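# A SHORT PROOF OF FINITE-TIME CONVERGENCE FOR MULTI-AGENT ACTOR-CRITIC LEARNING WITH AVERAGE REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem of Hairi, Liu and Lu (2022) for decentralized actor-critic learning with average reward. It uses two elementary lemmas and one change of variable. It needs no consensus analysis of the critic and no convergence result for the estimate of the average reward. We recover their inequality with smaller constants. We also obtain sample complexity $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ for their algorithm, without the factor $N^2$ for $N$ agents. Their communication bound $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ is false under the hypothesis with which it is stated, as a two-agent example shows. We prove it when the estimate of the average reward has its own step-size.

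## 1 INTRODUCTION

**1) Background and Motivations:** In cooperative multi-agent reinforcement learning (MARL), agents with private actions and rewards maximize a team objective by exchanging messages with their neighbors. Hairi, Liu & Lu (2022), henceforth HLL, proposed a mini-batch actor-critic method for the average-reward objective, in which agents share temporal-difference (TD) errors. Their main result, Theorem 3, bounds the expected squared gradient at the output and counts the samples and communication rounds needed for accuracy $\epsilon$. Their proof rests on a long estimate of the disagreement among the critics and on an imported theorem about linear stochastic approximation.

**2) Technical Challenges:** First, the local critics disagree by an amount proportional to their step-size, so making each one accurate is slow. Second, every TD error contains a running estimate of the average reward, which we call the *tracker*. The tracker is correlated with the state and biases the critic. The theorem that HLL import concerns a recursion without a tracker.

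**3) Main Results and Contributions:**

- The actor already averages TD errors, which are affine in the critic parameter. Hence only the *average* critic must be accurate. For individual critics, a one-line growth bound suffices.
- Subtracting a multiple of the tracker from the average critic leaves the tracker only as a slowly varying weight on mean-zero noise. One lemma then handles all Markovian noise in both steps.
- We prove HLL's inequality, accuracy guarantee and sample complexity for their unchanged algorithm. The sample complexity uses a new choice of parameters.
- We disprove the communication clause as printed (Section 6). We prove both complexity bounds simultaneously when the tracker and the critic have separate step-sizes.

## 2 RELATED WORK

**1) Analysis of Decentralized MARL:** The closest work is HLL. We keep their outline for the actor, namely smoothness followed by a splitting of the gradient error, which follows Xu et al. (2020). Hairi et al. (2024) already note that HLL's critic, as tuned there, costs $\mathcal O(\epsilon^{-3/2}\log(1/\epsilon))$ samples and $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ rounds per call. Both exceed the counts used in HLL's main theorem.

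The idea of postponing agreement to a final averaging phase appears, for discounted rewards, in Liu & Olshevsky (2021) and Chen et al. (2022). We observe that HLL's actor already supplies such a phase. Zhang et al. (2026) treat a different average-reward model, with local states, and assume bounded critic iterates.

**2) Related Literature in Single-Agent RL:** Average-reward TD is usually analyzed as a coupled system of critic and tracker, following Tsitsiklis & Van Roy (1999), who also allow two step-sizes. Our change of variable has two relatives. Wan et al. (2021) eliminate the reward estimate of a different, tabular algorithm through a conserved linear quantity. Tian et al. (2026) use the mean feature in the algorithm, whereas we use it only in the proof. Mitra (2024) gives a short analysis of discounted TD.

Both of our lemmas use classical techniques. Lemma 1 is Doeblin's argument (compare Nedić & Ozdaglar, 2009). Lemma 2 is the martingale decomposition of Gordin (1969), known in stochastic approximation as the Poisson-equation method (Benveniste et al., 1990).

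Table 1: How the closest proofs treat the two difficulties.

| Paper | Setting | Critic disagreement | Tracker |
|---|---|---|---|
| HLL | average reward | consensus recursion | bias not estimated |
| Chen et al. (2022) | discounted | consensus bound and extra rounds | absent |
| Hairi et al. (2024) | average reward, critic only | consensus recursion | analyzed jointly with the critic |
| **This paper** | average reward | not needed | change of variable |

## 3 MULTI-AGENT REINFORCEMENT LEARNING WITH AVERAGE REWARD

### 3.1 System Model

There are $N\ge2$ agents on a connected undirected graph, with finite state and action spaces. In the common state $s_n$, the joint action $a_n$ is drawn from $\pi_\theta(a|s_n)=\prod_i\pi^i_{\theta^i}(a^i|s_n)$. Given the past, the next state $s_{n+1}$ and the rewards $r^i_{n+1}$ have a law depending only on $(s_n,a_n)$. A bar denotes an average over agents, and $\|\cdot\|$ is the Euclidean or operator norm.

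### 3.2 Technical Assumptions

The assumptions are numbered as in HLL and hold throughout.

**Assumption 1.** The policy is continuously differentiable in $\theta$. Each induced state chain $P_\theta$ is irreducible and aperiodic, with stationary law $d_\theta$, and $\|P_\theta^n(s,\cdot)-d_\theta\|_{TV}\le\kappa\rho^n$ for constants $\kappa>0$ and $\rho\in(0,1)$.

We write $\mathbb E_\theta$ for expectation over one transition $(s,a,r,s')$ under $\pi_\theta$ with $s\sim d_\theta$.

**Assumption 2.** $|r^i_n|\le r_{\max}$.

**Assumption 3.** The weight matrix $A$ is doubly stochastic. Its entries are at least $\eta>0$ on the diagonal and on edges, and vanish elsewhere.

**Assumption 4.** The features satisfy $\|\phi(s)\|\le1$. Their coordinates are linearly independent and do not span the constant function $1$.

**Assumption 5.** The matrix $H_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$ satisfies $H_\theta+H_\theta^\top\preceq-\lambda I$ for a constant $\lambda>0$.

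**Assumption 6.** The score $\psi_\theta=\nabla_\theta\log\pi_\theta$ has norm at most $1$. The gradient of $J(\theta)=\mathbb E_\theta[\bar r]$ is $L_J$-Lipschitz, with $L_J\ge1/4$.

Three conventions that HLL use tacitly are explicit here. The constants $\kappa,\rho$ do not depend on $\theta$, the step-size $1/(4L_J)$ is at most $1$, and the score bound is $1$. A general score bound $C_\psi$ multiplies the last four terms of (5) below by $C_\psi^2$, with the same proof.

### 3.3 The Objective Function

The agents maximize $J$. The value function is $V_\theta(s)=\sum_{n\ge0}\mathbb E[\bar r_{n+1}-J(\theta)\mid s_0=s]$. The TD fixed point and the approximation error are defined by
$$b_\theta=\mathbb E_\theta[\phi(s)(\bar r-J(\theta))],\qquad w^*_\theta=-H_\theta^{-1}b_\theta,\qquad \xi=\sup_\theta\mathbb E_\theta|V_\theta(s)-\phi(s)^\top w^*_\theta|^2 .$$
Since $\|H_\theta\|\le2$, we have $\lambda\le4$. Since $\frac\lambda2\|w^*_\theta\|^2\le\langle w^*_\theta,b_\theta\rangle$, we have $\|w^*_\theta\|\le R_w:=4r_{\max}/\lambda$. We abbreviate
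$$R=r_{\max}+R_w,\qquad q=1-\eta^{N-1},\qquad \tau=1+\frac{2\kappa\rho}{1-\rho}=\frac{1+(2\kappa-1)\rho}{1-\rho}.$$

### 3.4 Policy Gradient Theorem

**Theorem 1** (Sutton et al., 2000). $\nabla J(\theta)=\mathbb E_\theta[(\bar r+V_\theta(s'))\psi_\theta(s,a)]$.

To see this, differentiate $J(\theta)+V_\theta(s)=\sum_a\pi_\theta(a|s)\,\mathbb E[\bar r+V_\theta(s')\mid s,a]$ and average over $s\sim d_\theta$. The two terms containing $\nabla V_\theta$ cancel by stationarity.

## 4 THE CONSENSUS-BASED ACTOR-CRITIC ALGORITHM

Each iteration $t=1,\dots,T$ runs a critic step and then an actor step under $\pi_{\theta_t}$, continuing one trajectory. Write $\phi_n=\phi(s_n)$. Agent $i$ has TD error and tracker
$$\delta^i_n(w)=r^i_{n+1}-\mu^i_n+(\phi_{n+1}-\phi_n)^\top w,\qquad \mu^i_{n+1}=\mu^i_n+\nu(r^i_{n+1}-\mu^i_n),\tag{1}$$
where $\nu\in(0,1]$. Trackers start in $[-r_{\max},r_{\max}]$ and therefore stay there. They are not reset between the batches of a critic step.

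**1) The Critic Step:** Each call starts from parameters with $\|w^i_0\|\le W$, for a fixed $W$. For $k=0,\dots,K_c-1$,
$$w^i_{k+1}=\sum_jA_{ij}\Big(w^j_k+\frac\beta M\sum_{n=kM}^{(k+1)M-1}\delta^j_n(w^j_k)\,\phi_n\Big).\tag{2}$$
Let $w^i(t)$ be the output in iteration $t$, and put $w^*(t)=w^*_{\theta_t}$.

HLL take $\nu=\beta$. Keeping the two step-sizes separate requires no new code, because their algorithm, run with step-size $\nu$ and features $c\phi$, makes $cw^i_k$ obey (2) with $\beta=c^2\nu$. The rescaled features need not have norm at most $1$, however, so we treat $\nu\ne\beta$ as a variant.

**2) The Actor Step:** The agents draw $B$ further samples, using (1) with $\alpha$ in place of $\nu$. They average their TD errors for $g$ rounds (HLL's $t_{\rm gossip}$) and update
$$\tilde\delta^i_l=\sum_j(A^g)_{ij}\,\delta^j_l(w^j(t)),\qquad v^i_t=\frac1B\sum_{l=0}^{B-1}\tilde\delta^i_l\psi^i_l,\qquad\theta^i_{t+1}=\theta^i_t+\alpha v^i_t .\tag{3}$$
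Here $\psi^i_l$ is the $i$-th block of $\psi_l=\psi_{\theta_t}(s_l,a_l)$. The output is $\theta_{\hat T}$, with $\hat T$ uniform on $\{1,\dots,T\}$. A run uses $(B+MK_c)T$ samples and $(K_c+g)T$ rounds.

## 5 THEORETICAL CONVERGENCE ANALYSIS

The proofs are in the Appendix. The positive constants $C,h_0,m_0$ depend only on $r_{\max},\lambda,\tau,W,L_J$, and $C$ may change from line to line.

### 5.1 Convergence Analysis for the Critic

**Theorem 2** (The average critic). *Fix $\theta$. If $\beta\le\lambda/8$ and $h:=\nu+\frac1M+\frac{\beta}{\nu M}\le h_0$, then from any initial state,*
$$\mathbb E\|\bar w_{K_c}-w^*_\theta\|^2\le4\Big(1-\frac{\lambda\beta}4\Big)^{K_c}\|\bar w_0-w^*_\theta\|^2+C\Big(h^2+\frac\beta M\Big).\tag{4}$$

Neither $N$ nor the graph appears in this bound.

### 5.2 Convergence Analysis for the Actor-Critic Algorithm

**Theorem 3** (Overall rate and complexity). *Let $\alpha=1/(4L_J)$.*

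*(a) For any choice of the remaining parameters,*
$$\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\frac{16L_Jr_{\max}}T+\frac{16}T\sum_{t=1}^T\mathbb E\max_i\|w^i(t)-w^*(t)\|^2+256R^2q^{2g}+4\xi+\frac{192\tau R^2}B.\tag{5}$$

*(b) Let $\kappa_3=16(1+\eta^{1-N})^2R^2$. Suppose that $T\ge64L_Jr_{\max}/\epsilon$, $B\ge576N\tau R^2/\epsilon$, $q^{2g}\le\epsilon/(64\kappa_3N^3)$, and*
$$\mathbb E\sum_i\|w^i(t)-w^*(t)\|^2\le\frac{\epsilon}{288N}\quad\text{for all }t.\tag{6}$$
*Then $\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\epsilon+4\xi$.*

*(c) For integers $m\ge m_0$ and $M\in[m,\lambda m^2/8]$, set*
$$T=B=m^2,\quad\nu=\frac1m,\quad\beta=\frac M{m^2},\quad K_c=\Big\lceil\frac{8\log m}{\lambda\beta}\Big\rceil,\quad g=\Big\lceil\eta^{1-N}\Big(1+\frac{16}\lambda\Big)\log m\Big\rceil.$$
*Then, without assuming (6), $\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le C/m^2+4\xi$. Thus $m=\Theta(\epsilon^{-1/2})$ gives accuracy $\epsilon+4\xi$ with*
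$$(B+MK_c)T=\mathcal O(\epsilon^{-2}\log(1/\epsilon)).$$
*The choice $M=m$ gives $\nu=\beta$, which is HLL's algorithm. The choice $M=\lfloor\lambda m^2/8\rfloor$ gives the same sample complexity together with*
$$(K_c+g)T=\mathcal O(\eta^{1-N}\epsilon^{-1}\log(1/\epsilon)).$$

For comparison, the right side of HLL's inequality (9) is, in expectation,
$$\frac{16L_Jr_{\max}}T+\frac{72N}T\sum_{t,i}\mathbb E\|w^i(t)-w^*(t)\|^2+18\kappa_3N^3q^{2g}+72\xi+\frac{288N\tau R^2}B,$$
which dominates (5) term by term. Part (b) contains their accuracy guarantee. Part (c) improves their sample complexity $\mathcal O(N^2\epsilon^{-2}\log(N/\epsilon))$. The network factor $\eta^{1-N}$ also occurs in their prescribed $t_{\rm gossip}$, where it is absorbed into the $\mathcal O$.

The proof of (c) uses only that the matrix in (2) is doubly stochastic, so that matrix may be replaced by $I$. Both complexity bounds therefore also hold with $\nu=\beta$ if the critic does not communicate at all.

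## 6 A TWO-AGENT EXAMPLE

HLL state their communication bound under hypothesis (6). The two are incompatible.

**Proposition 1.** *There is an instance satisfying Assumptions 1–6 such that, for all $\beta,\nu\in(0,1]$ and $M,K_c\ge1$,*
$$\mathbb E\sum_i|w^i_{K_c}-w^*|^2\ge2(1-\beta)^{2K_c}+\frac{\beta^2}2,\qquad\mathbb E|\bar w_{K_c}-w^*|^2\ge\max\{\nu^2,(1-\beta)^{2K_c}\}.$$

*Proof.* Take two agents, $A_{11}=A_{22}=3/4$, states $\pm1$ and $\phi(s)=s$. For every $\theta$, agent 1 chooses a uniform sign $a$, and agent 2 has one action. The next state is $a$, and the rewards are $a+s$ and $a-s$. Then $H_\theta=-1$ and $w^*=0$.

Start from $s_0=\mu^i_0=1$ and $w^i_0=-1$. Put $x_k=\mathbb E\bar w_k$ and $y_k=\mathbb E(w^1_k-w^2_k)/2$. Because $s_1,s_2,\dots$ are independent signs, we have $\mathbb E[s_n\bar\mu_n]\ge\nu$ and $\mathbb E[s_n(\mu^1_n-\mu^2_n)]=0$. Taking expectations in (2) gives
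$$x_{k+1}\le(1-\beta)x_k-\beta\nu,\qquad y_{k+1}=\tfrac12\big((1-\beta)y_k+\beta\big).$$
Hence $-x_k\ge\nu+(1-\nu)(1-\beta)^k\ge\max\{\nu,(1-\beta)^k\}$, and $y_k\ge\beta/2$ for $k\ge1$. By Jensen's inequality, the two expectations in the statement are at least $2x_{K_c}^2+2y_{K_c}^2$ and $x_{K_c}^2$. ∎

By the first bound, (6) forces $\beta=\mathcal O(\sqrt\epsilon)$ and then $K_c=\Omega(\epsilon^{-1/2}\log(1/\epsilon))$. With the prescribed $T$, this means $\Omega(\epsilon^{-3/2})$ rounds. By the second bound, when $\nu=\beta$ even the average critic needs this many iterations to reach accuracy $\epsilon$.

## 7 CONCLUSION AND DISCUSSION

HLL's convergence inequality and sample complexity follow from a scalar recursion for the shifted average critic and one ascent inequality. We obtain their communication bound either with a separate tracker step-size or without critic communication. We do not prove it for normalized features with both $\nu=\beta$ and critic communication. Proposition 1 shows that no argument based on an $\epsilon$-accurate critic can do so.

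## A APPENDIX

### A.1 Supporting Lemmas

**Lemma 1.** *For vectors $x^1,\dots,x^N$ of norm at most $D$, and all $i$ and $g\ge0$, we have $\|\sum_j(A^g)_{ij}x^j-\bar x\|\le4Dq^g$.*

*Proof.* Put $\omega=\eta^{N-1}$. By connectivity and the positive diagonal, every entry of $A^{N-1}$ is at least $\omega$. The matrix $A$ preserves averages and does not increase the norm $\max_i\|x^i\|$.

On families with average zero, $A^{N-1}$ acts as the nonnegative matrix $A^{N-1}-\omega\mathbf 1\mathbf 1^\top$, whose row sums are $1-N\omega\le q^{N-1}$. On such families $A^g$ therefore has norm at most $q^{g-(N-1)}$. This is at most $2q^g$, because $\eta\le1/2$ gives $q^{N-1}\ge1-(N-1)\omega\ge1/2$. Apply this to $x^i-\bar x$, which has norm at most $2D$. ∎

For a trajectory under a fixed policy, let $\mathcal F_l$ be the history up to the arrival at $s_l$, and let $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_l]$.

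**Lemma 2.** *Let $X_l$, $0\le l<n$, be $\mathcal F_{l+1}$-measurable vectors with $\mathbb E_lX_l=f(s_l)$. Suppose $X_l$ and $f$ are bounded in norm by $D$, where $f$ and $D$ may depend on $\mathcal F_0$. Put $Y_l=X_l-\mathbb E_\theta f(s)$.*

*(i) We have $\mathbb E_0\|\frac1n\sum_lY_l\|^2\le12\tau D^2/n$.*

*(ii) Let $y_l\in[-1,1]$ be $\mathcal F_l$-measurable, with $|y_l-y_{l-1}|\le\Delta$. Then $\frac1n\sum_ly_lY_l=\zeta+e$, where*
$$\mathbb E_0\zeta=0,\qquad\mathbb E_0\|\zeta\|^2\le16\tau^2D^2/n,\qquad\|e\|\le2\tau D(1/n+\Delta).$$

*Proof.* Let $u_j=\sum_{l=j}^{n-1}\mathbb E_jY_l$, so that $u_n=0$. We have $\|Y_l\|\le2D$, and $\|\mathbb E_jY_l\|\le2D\kappa\rho^{l-j}$ for $l>j$. Hence $\|u_j\|\le2\tau D$.

For (i), expand the square:
$$\mathbb E_0\Big\|\sum_lY_l\Big\|^2=\sum_l\mathbb E_0\big[\|Y_l\|^2+2\langle Y_l,u_{l+1}\rangle\big]\le12n\tau D^2.$$

For (ii), note that $u_l=\mathbb E_l[Y_l+u_{l+1}]$. Thus $Z_l=Y_l+u_{l+1}-u_l$ is a martingale difference, with $\mathbb E_l\|Z_l\|^2\le\mathbb E_l\|Y_l+u_{l+1}\|^2\le16\tau^2D^2$. Summation by parts gives
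$$\sum_ly_lY_l=\sum_ly_lZ_l+\Big(y_0u_0+\sum_{l=1}^{n-1}(y_l-y_{l-1})u_l\Big).$$
Take the first sum, whose terms are orthogonal, as $n\zeta$ and the bracket as $ne$. ∎

### A.2 Proof of Theorem 2

Drop the subscript $\theta$ from $H,b,w^*$, and take $h_0\le1$. Sums over $n$ run over batch $k$. Since $A$ is doubly stochastic, averaging (2) gives
$$\bar w_{k+1}=\bar w_k+\frac\beta M\sum_n\phi_n\big(\bar r_{n+1}-\bar\mu_n+(\phi_{n+1}-\phi_n)^\top\bar w_k\big).$$

**The change of variable.** Let $p=\mathbb E_\theta\phi(s)$ and $\sigma=\beta/(\nu M)$, and define
$$z_k=\bar w_k-w^*-\sigma\bar\mu_{kM}\,p.$$
The last term has norm at most $hr_{\max}$. By (1), $\sigma(\bar\mu_{(k+1)M}-\bar\mu_{kM})=\frac\beta M\sum_n(\bar r_{n+1}-\bar\mu_n)$. Therefore
$$z_{k+1}=z_k+\frac\beta M\sum_n\big[X_n-\bar\mu_n(\phi_n-p)\big],\qquad X_n=(\phi_n-p)\bar r_{n+1}+\phi_n(\phi_{n+1}-\phi_n)^\top\bar w_k .$$

**The noise.** Condition on $\mathcal F_{kM}$, which fixes $\bar w_k$ and $z_k$. Then $\|X_n\|\le2r_{\max}+2\|\bar w_k\|\le C(1+\|z_k\|)$. The stationary mean of $X_n$ is $b+H\bar w_k=H(\bar w_k-w^*)$, which is within $2hr_{\max}$ of $Hz_k$.

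Apply Lemma 2(ii) to $X_n$ with weights $1$, and to $\phi_n$ with weights $\bar\mu_n/r_{\max}$ and $\Delta=2\nu$. This yields
$$z_{k+1}=(I+\beta H)z_k+\beta(\zeta_k+e_k),$$
where
$$\mathbb E_{kM}\zeta_k=0,\qquad\mathbb E_{kM}\|\zeta_k\|^2\le\frac CM(1+\|z_k\|^2),\qquad\|e_k\|\le Ch(1+\|z_k\|).$$

**The contraction.** Assumption 5 and $\beta\le\lambda/8$ give
$$\|(I+\beta H)z\|^2\le(1-\lambda\beta+4\beta^2)\|z\|^2\le(1-\lambda\beta/2)\|z\|^2.$$
When we expand $\|z_{k+1}\|^2$, the inner product of $(I+\beta H)z_k$ with $\zeta_k$ has conditional mean zero. Using $\beta\le1$ and $1/M\le h\le1$, we get
$$\mathbb E_{kM}\|z_{k+1}\|^2\le\Big(1-\frac{\lambda\beta}2+C\beta h\Big)\|z_k\|^2+C\beta h\|z_k\|+C\beta\Big(h^2+\frac\beta M\Big).$$
Choose $h_0$ so that $Ch_0\le\lambda/8$, and use $Ch\|z_k\|\le\frac\lambda8\|z_k\|^2+\frac{2C^2}\lambda h^2$. Then
$$\mathbb E\|z_{k+1}\|^2\le\Big(1-\frac{\lambda\beta}4\Big)\mathbb E\|z_k\|^2+C\beta\Big(h^2+\frac\beta M\Big).$$
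Iterating gives $\mathbb E\|z_{K_c}\|^2\le(1-\lambda\beta/4)^{K_c}\|z_0\|^2+C(h^2+\beta/M)$. Since $\|z_k-(\bar w_k-w^*)\|\le hr_{\max}$ at $k=0$ and $k=K_c$, (4) follows. ∎

### A.3 Proof of Theorem 3

**Ascent.** Smoothness and $\alpha L_J\le1$ give
$$J(\theta_{t+1})-J(\theta_t)\ge\alpha\langle\nabla J(\theta_t),v_t\rangle-\frac\alpha2\|v_t\|^2=\frac\alpha2\big(\|\nabla J(\theta_t)\|^2-\|v_t-\nabla J(\theta_t)\|^2\big).$$
Sum over $t$ and use $|J|\le r_{\max}$ to obtain
$$\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\frac{16L_Jr_{\max}}T+\frac1T\sum_{t=1}^T\mathbb E\|v_t-\nabla J(\theta_t)\|^2.\tag{7}$$

**The ideal direction.** Fix $t$, omit it from the notation, and condition on the history at the start of the actor step. Let $\delta^*_l=\frac1N\sum_j\delta^j_l(w^*)$ and $v^*=\frac1B\sum_l\delta^*_l\psi_l$. Note that $|\delta^j_l(w^*)|\le2R$.

Since $\mathbb E_l\psi_l=0$, the $\mathcal F_l$-measurable terms $\bar\mu_l$ and $\phi_l^\top w^*$ contribute nothing to $\mathbb E_l[\delta^*_l\psi_l]$. This conditional mean is therefore a function of $s_l$ alone, with stationary mean
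$$G=\mathbb E_\theta[(\bar r+\phi(s')^\top w^*)\psi_\theta(s,a)].$$
Lemma 2(i) with $D=2R$, and Theorem 1 with $s'\sim d_\theta$, give
$$\mathbb E\|v^*-G\|^2\le\frac{48\tau R^2}B,\qquad\|G-\nabla J(\theta)\|\le\mathbb E_\theta|\phi(s')^\top w^*-V_\theta(s')|\le\sqrt\xi.\tag{8}$$

**The actual direction.** The $\psi^i_l$ are the blocks of a vector of norm at most $1$, so $\|v-v^*\|\le\max_{i,l}|\tilde\delta^i_l-\delta^*_l|$. The maps $w\mapsto\delta^j_l(w)$ are affine, with a slope of norm at most $2$ that is common to all agents.

We can pass from $\tilde\delta^i_l$ to $\delta^*_l$ in two orders. Replacing each $w^j$ by $w^*$ and then applying Lemma 1 gives
$$\|v-v^*\|\le2\max_j\|w^j-w^*\|+8Rq^g.\tag{9}$$
Applying Lemma 1 first and then replacing $\bar w$ by $w^*$ gives
$$\|v-v^*\|\le2\|\bar w-w^*\|+8\big(r_{\max}+\max_j\|w^j\|\big)q^g.\tag{10}$$

**Parts (a) and (b).** By (9), $\|v-\nabla J(\theta)\|$ is at most the sum of the two terms in (9), $\|v^*-G\|$ and $\|G-\nabla J(\theta)\|$. Its square is at most four times the sum of their squares. Inserting this and (8) into (7) gives (5).

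Under the hypotheses of (b), the terms of (5) other than $4\xi$ are at most $\epsilon/4$, $\epsilon/18$, $\epsilon/36$ and $\epsilon/3$, where the third uses $\kappa_3\ge144R^2$. Their sum is less than $\epsilon$.

**Part (c).** Take $m_0=\max\{3/h_0,8/\lambda\}$. The parameters satisfy $\beta\le\lambda/8$, $h\le3/m\le h_0$, $\beta/M=m^{-2}$ and $(1-\lambda\beta/4)^{K_c}\le m^{-2}$. Theorem 2, applied conditionally at the start of each critic call, gives
$$\mathbb E\|\bar w(t)-w^*(t)\|^2\le C/m^2.$$

By (2), the quantity $r_{\max}+\max_j\|w^j_k\|$ grows by a factor of at most $1+2\beta$ per batch. At the end of the call it is therefore at most $(r_{\max}+W)e^{2\beta K_c}\le Cm^{16/\lambda}$. On the other hand, $q^g\le e^{-g\eta^{N-1}}\le m^{-1-16/\lambda}$. So (10) gives $\mathbb E\|v-v^*\|^2\le C/m^2$.

Using (10) in place of (9) in the four-term estimate above, with $T=B=m^2$, we obtain
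$$\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le C/m^2+4\xi.$$

Finally, $MK_c=m^2\beta K_c\le Cm^2\log m$, so a run uses at most $Cm^4\log m$ samples. If $M=\lfloor\lambda m^2/8\rfloor$, then $\beta\ge\lambda/16$ and $K_c\le C\log m$, so it uses at most $C\eta^{1-N}m^2\log m$ rounds. ∎

**Remark** (Individual critics). The proof above does not need (6) to be attainable, but this also follows quickly. All agents apply the same linear map in (2), of norm at most $1+2\beta$, and this map commutes with averaging over neighbors. The additive terms have norm at most $2\beta r_{\max}$. If $\gamma=q(1+2\beta)<1$, unrolling (2) and applying Lemma 1 to each term gives
$$\max_i\|w^i_k-\bar w_k\|\le4W\gamma^k+\frac{8\beta r_{\max}}{1-\gamma}.$$
Together with (4), this yields (6) when $\nu=\beta$ is small enough and $M$ and $K_c$ are large enough.
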